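# A Weak Shared Background Breaks Benign Overfitting in Two-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer convolutional neural network (CNN) with activation $\max\{0,z\}^q$, $q>2$, is known to overfit benignly when $n\cdot\mathrm{SNR}^q=\tilde\Omega(1)$, provided that the noise is centered and isotropic. We determine how far this guarantee extends to other label-independent noise. Adding one background vector of relative energy $\theta$ to the noise patches raises the threshold for $n\cdot\mathrm{SNR}^q$ from $\tilde\Theta(1)$ to $\tilde\Theta(\sqrt{n\theta})$, and we identify the exact constant. Below the threshold, gradient descent interpolates the data, never learns the signal, and predicts at chance level. This can happen with a background that is orthogonal to the signal and polynomially weaker than it. Above the threshold there is a further phase, in which the signal is learned for only one class. As a consequence, the optimal condition for small test loss over all noise of coherence $\theta$ is $\min\{n,1/\theta\}\cdot\mathrm{SNR}^q=\tilde\Omega(1)$.

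## 1 Introduction

A model overfits *benignly* if it fits its training set and still predicts well (Bartlett et al., 2020). Cao, Chen, Belkin and Gu (2022) established this behavior for a two-layer CNN outside the kernel regime. Each of their inputs has a signal patch and a centered Gaussian noise patch. Gradient descent reaches small test loss if $n\cdot\mathrm{SNR}^q=\tilde\Omega(1)$, and constant test loss if the reciprocal is $\tilde\Omega(1)$. They ask what happens for other data models.

Their threshold comes from a race. The signal collects gradient from a whole class, whereas each noise patch collects gradient from one example. It is therefore natural to expect that a small change to the noise is harmless if it carries no label information. Their proof needs the cosines between noise patches to be at most about $1/n$, but this could be an artifact of ignoring cancellation between the labels.

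We show that the requirement is real. A component shared by the noise patches acts as a bias for every filter. Memorization raises this bias, even with balanced labels, and a larger bias speeds up memorization. Our contributions are as follows.

- **A counterexample with an exact threshold.** If the noise has a mean $v$ of relative energy $\theta$, overfitting turns harmful when $n\cdot\mathrm{SNR}^q(2\log m)^{(q-2)/2}$ falls below $c_q\sqrt{n\theta}$, where $m$ is the width. For example, take $q=3$, noise of norm one, signal of norm $n^{-0.3}$ and $\|v\|=n^{-0.35}$. The test loss vanishes without $v$. With $v$, the test error is at least $1/2-o(1)$.
- **A one-class phase.** Until $\mathrm{SNR}^q(\log m)^{q/2}$ reaches order $\theta$, one class never learns its signal. This condition does not involve $n$. If the background has varying amplitude, the test loss stays constant in this phase.
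- **The optimal general condition.** For any label-independent noise of coherence $\theta$ that is orthogonal to the signal, $\min\{n,1/\theta\}\cdot\mathrm{SNR}^q=\tilde\Omega(1)$ gives small test loss. Our example matches this condition up to logarithmic factors.

**Notation.** Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. Positive constants $c,C$ may depend on the fixed parameters $q,\alpha,\delta$. Error terms are uniform over filters, examples and the stated iterations. Tildes hide powers of $\log n$. We put $p=q-2$ and $\phi(z)=\max\{0,z\}^{q-1}$.

## 2 Related Work

The closest work is Cao et al. (2022), whose network, algorithm and signal-noise decomposition we use. Their analysis has been extended to ReLU with label noise (Kou et al., 2023), XOR data (Meng et al., 2023) and trainable output layers (Shang et al., 2024). These papers keep centered, nearly orthogonal noise. Xu and Chen (2025) allow class-dependent covariances for ReLU networks, under a trace condition that again makes the cosines $\tilde O(1/n)$.

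For piecewise linear activations, near-orthogonality can sometimes be relaxed. Karhadkar et al. (2024) obtain benign overfitting for leaky ReLU networks in dimension $\Omega(n)$. Xiang and Chakraborty (2026) prove alignment and convergence for ReLU CNNs with general noise, without studying test error.

Deng et al. (2023) show that a spurious feature can suppress the true feature in a cubic CNN. Their spurious feature is correlated with the label and stronger than the true one. Our background needs neither property.

Three tools in our proofs are borrowed.

- Lemma A.2 is a version of the tensor power estimates of Allen-Zhu and Li (2020). Woodworth et al. (2020) use its continuous form for deep diagonal networks.
- Lemma B.1 adapts the comparator argument of Ji and Telgarsky (2020) and Cao et al. (2022).
- Lemma B.2 adapts the margin monotonicity argument of Lyu and Li (2019).

## 3 Problem Setup

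We normalize the Gaussian noise to have variance $1/d$ per coordinate. Other variances reduce to this case by rescaling the inputs, weights and step size.

**Definition 3.1.** Fix orthogonal vectors $\mu,v\in\mathbb R^d$ and a constant $\alpha\in(0,1]$, and let $\iota=n^{-7}$. To draw $(x,y)\sim\mathcal D$, sample independently:

1. a uniform label $y\in\{\pm1\}$;
2. a vector $\zeta\sim N\big(0,d^{-1}(I-\mu\mu^\top/\|\mu\|^2)\big)$;
3. an amplitude $\chi$, equal to $1$ with probability $\alpha$ and to $\iota$ otherwise.

The two patches of $x$ are $y\mu$ and $\xi=\zeta+\chi v$, in either order.

Write $\nu=\|\mu\|$ for the SNR and $\theta=\|v\|^2$. An example is *strong* if $\chi=1$ and *faint* otherwise. The case $v=0$ is the model of Cao et al. (2022). Our main case is $\alpha=1$, where the only change is that the Gaussian noise has mean $v$.

**Two-layer CNNs.** With $\sigma(z)=\max\{0,z\}^q$, the network is $f=F_{+1}-F_{-1}$, where
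$$F_j(W,x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{j,r},y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$
We split $f=s_y+N(\xi)$ into the outputs on the signal patch and the noise patch.

Given $n$ independent examples, let $z_i=y_if(W,x_i)$, $\ell(z)=\log(1+e^{-z})$ and $L_S=n^{-1}\sum_i\ell(z_i)$. We run $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$ from independent $N(0,\sigma_0^2)$ entries. The test loss is $L_{\mathcal D}=\mathbb E\,\ell(yf)$, and the test error is $\mathbb P(yf\le0)$.

## 4 Main Results

We measure signal learning for class $j$ by $\gamma_j^{(t)}=\max_r\langle w_{j,r}^{(t)},j\mu\rangle$.

**Condition 4.1.** For a sufficiently large constant $C_0=C_0(q)$:

1. $\log n\le m\le n$, $\ 1/n\le\nu\le1$ and $d\le\mathrm{poly}(n)$.
2. $n^7d^{-1/2}\le\sigma_0\le n^{-C_0}$ and $\eta\le n^{-C_0}$.
3. $m^{C_0}/n\le\theta\le(\log n)^{-C_0}$.

If $m$ is a large power of $\log n$, the first two items imply Condition 4.2 of Cao et al. (2022), so the failures below occur with their hyperparameters. The third item then covers $1/n\le\theta\le1$ up to logarithmic factors. In all cases the network fits the data.

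**Proposition 4.2.** Under Condition 4.1, with high probability, $L_S(W^{(t)})\le\mathrm{poly}(n)/(\eta t)$ for all $t\ge1$.

To state the threshold, let $g\sim N(0,1)$ and $\Psi(u,u')=\mathbb E[\phi'(g+u)\phi(g+u')]$. We will see that the solution of
$$U'(x)=\int_0^x\Psi(U(x),U(x'))\,dx',\qquad U(0)=0,\tag{4.1}$$
blows up at a finite time $\tau_q>0$. Define
$$c_q=\frac2{p\,\tau_q},\qquad \kappa=\sqrt{\alpha n\theta},\qquad \Gamma=n\nu^q(2\log m)^{p/2},\qquad T^*=\lfloor e^n/\eta\rfloor .$$
Fix any $\delta\in(0,1)$.

**Theorem 4.3 (neither class learns).** Under Condition 4.1, if $\Gamma\le(1-\delta)c_q\kappa$, then with high probability:

1. $\gamma_j^{(t)}\le C\gamma_j^{(0)}$ for both classes and all $t\ge0$.
2. $L_{\mathcal D}(W^{(t)})\ge\log2-o(1)$ for all $t\ge0$.
3. The test error is at least $1/2-o(1)$ whenever $t\le T^*$ and $L_S(W^{(t)})\le1/2$.

**Theorem 4.4 (at most one class learns).** Under Condition 4.1, if $\nu^q(\log m)^{q/2}/\theta\to0$, then with high probability there is a class $j$ such that:

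1. $\gamma_j^{(t)}\le(2\log^2m)^{1/p}\gamma_j^{(0)}$ for all $t\ge0$.
2. $L_{\mathcal D}(W^{(t)})\ge\frac{1-\alpha}2\log2-o(1)$ for all $t\le T^*$.
3. If $\Gamma\ge(1+\delta)c_q\kappa$, then $\gamma_{-j}^{(t)}$ reaches $1$. If moreover $\alpha=1$, then $L_{\mathcal D}\le2L_S+o(1)$ for all $t\le n^{(\log n)/2}/\eta$.

**Theorem 4.5 (both classes learn).** Under Condition 4.1, if $\nu^q(\log m)^{q/2}/\theta\to\infty$, then with high probability both $\gamma_j^{(t)}$ reach $1$, and $L_{\mathcal D}\le2L_S+o(1)$ for all $t\le T^*$.

Since $\nu^q(\log m)^{q/2}/\theta\asymp\Gamma\log m/\kappa^2$, we obtain the following phases for the trained network. The losses are stated up to $o(1)$.

| Regime | Classes that learn | Test loss, $\alpha=1$ | Test loss, $\alpha<1$ |
|---|---|---|---|
| $\Gamma\le(1-\delta)c_q\kappa$ | none | $\ge\log2$ | $\ge\log2$ |
| $(1+\delta)c_q\kappa\le\Gamma\ll\kappa^2/\log m$ | one | $0$ | $\ge\frac{1-\alpha}2\log2$ |
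| $\Gamma\gg\kappa^2/\log m$ | both | $0$ | $0$ |

No noise of the same coherence is substantially worse. The next statement follows by the method of Cao et al. (2022), and we include its proof to certify that our example is optimal.

**Proposition 4.6.** Let $\xi\perp\mu$ have any law independent of $y$, with $\mathbb E\|\xi\|^q=O(1)$. Suppose that with high probability $\|\xi_i\|\le2$ and $|\langle\xi_i,\xi_k\rangle|\le2\theta$ for all $i\ne k$. Let $\log n\le m\le n$, $\nu\le1$ and $\sigma_0,\eta\le n^{-C_0}$. If
$$\min\{n,1/\theta\}\cdot\nu^q\ge(\log n)^q,\tag{4.2}$$
then with high probability $L_S(W^{(t)})\to0$ as $t\to\infty$, and $L_{\mathcal D}\le2L_S+o(1)$ for all $t$.

**Comparison with the threshold for centered noise.** Our model satisfies the noise assumptions of Proposition 4.6. By Theorem 4.4 with $\alpha=1/2$, the right side of (4.2) cannot be replaced by $(\log n)^{-q}$ for any $\theta$ in Condition 4.1. There are three further consequences.

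- *The level $1/n$ of near-orthogonality is sharp.* The condition $n\nu^q=\tilde\Omega(1)$ suffices at coherence $\tilde O(1/n)$. It fails at coherence $n^{-1+\varepsilon}$ for every fixed $\varepsilon\in(0,1)$, even for Gaussian noise.
- *The background can be weaker than the signal.* Let $\nu=n^{-\beta}$ with $\frac1{2q-2}<\beta<\frac1q$, and let $\theta=n^{-\beta'}$ with $2\beta<\beta'<2q\beta-1$. Then $n\nu^q\to\infty$ and $\|v\|/\|\mu\|\to0$ polynomially, yet Theorem 4.3 applies.
- *No polynomial sample bound covers all label-independent noise.* Take $\alpha=1/2$ and $\nu=\theta=(\log n)^{-C_0}$. Then $n=\exp(\nu^{-1/C_0})$, and the test loss stays constant for $T^*$ iterations.

## 5 Overview of Proof Technique

**Main challenges.** The background is independent of the labels, so its gradient cancels to first order, and we must follow a second-order effect until it blows up. Afterwards the examples interact strongly, and we must show that the signal cannot recover at any later time. We do this by bounding the total loss derivative that each class ever produces.

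### 5.1 Iterative Analysis of the Signal, Noise and Background

Fix a filter $w=w_{j,r}$ and suppress its indices. Put $\epsilon_i=jy_i$ and
$$a_t=\frac{\langle w^{(t)},j\mu\rangle}{\sigma_0\nu},\qquad b_i^{(t)}=\frac{\langle w^{(t)},\xi_i\rangle}{\sigma_0},\qquad h=\frac{\eta q\sigma_0^p}{2nm},\qquad \lambda_i^{(t)}=2|\ell'(z_i^{(t)})|\in(0,2).$$
We call $ht$ the *time*. Let $\Lambda_j=\sum_{y_i=j}\lambda_i$. Differentiating the loss gives a rescaled form of the signal-noise decomposition.

**Lemma 5.1.** We have $w^{(t)}=w^{(0)}+\sigma_0j(a_t-a_0)\mu/\nu+\sigma_0\sum_i\epsilon_i\rho_i^{(t)}\xi_i$, where $\rho_i^{(0)}=0$ and
$$\rho_i^{(t+1)}=\rho_i^{(t)}+h\lambda_i^{(t)}\phi(b_i^{(t)}),\qquad a_{t+1}=a_t+h\nu^q\big[\Lambda_j^{(t)}\phi(a_t)+\Lambda_{-j}^{(t)}\phi(-a_t)\big].$$

Let $P_\perp$ project onto $\mu^\perp$. Define the *background coefficient* and the initial noise responses by
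$$u_t=\frac{\langle w^{(0)},v\rangle}{\sigma_0}+\theta\sum_i\epsilon_i\chi_i\rho_i^{(t)},\qquad g_i=\frac{\sqrt d\,\langle w^{(0)},\zeta_i\rangle}{\|P_\perp w^{(0)}\|}.$$
For each filter, the $g_i$ are independent standard Gaussians, independent of the labels and amplitudes. Put $\bar u=2+u$ and $B=3\sqrt{\log n}$. From now on we work on the event of Lemma A.1.

**Lemma 5.2.** For $t\le T^*$, the quantities $|a|,|u|,|b_i|,\rho_i$ are at most $n^5/\sigma_0$, and
$$|b_i-(g_i+\chi_iu+\epsilon_i\rho_i)|\le1/n.\tag{5.1}$$
For a test patch,
$$\langle w,\xi\rangle/\sigma_0=\chi u+O(1/n)+G,\tag{5.2}$$
where $G$ is a centered Gaussian of variance at most $4$.

Condition 4.1 gives $h(n^6/\sigma_0)^p\le n^{-3}$. Together with Lemma 5.2, this supplies the small-step hypothesis in every use of Lemma A.2 before $T^*$.

A negative $a_t$ increases and stays negative. Hence $A_j(t)=\max_ra_{j,r,t}=\gamma_j^{(t)}/(\sigma_0\nu)$ satisfies $A_j(t+1)=A_j(t)+h\nu^q\Lambda_j^{(t)}A_j(t)^{q-1}$. Let $n_j$ be the size of class $j$. Define its *clock* and its *signal time* by
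$$S_j(t)=h\sum_{t'<t}\Lambda_j^{(t')},\qquad T_j=\frac{A_j(0)^{-p}}{p\nu^qn_j}=\frac{2+o(1)}{p\Gamma}.$$
By the second part of Lemma A.2, for every $t\ge0$,
$$\big(A_j(0)/A_j(t)\big)^p\ge1-\frac{S_j(t)}{n_jT_j}.\tag{5.3}$$
Thus a class cannot learn its signal if its clock stops short of $n_jT_j$.

### 5.2 Bounding the Clocks with a Two-Stage Analysis

Set $M_2=n^{7q+10+2/p}$. Choose $M_1=n^{C_1}\ge M_2$, with $C_1=C_1(q)$, so that
$$n(n^{-7q}M_1)^{-p}+n^qM_1^{-p}\le n^{-4}M_2^{-q}.\tag{5.4}$$
The constant $C_0$ is chosen after $C_1$.

***Stage 1.*** Let $t_1$ be the first iteration at which some $u$ or some $A_j$ reaches $M_1$. Until then all outputs are small, and the background coefficients follow (4.1).

**Lemma 5.3.** For $t<t_1$ we have $\lambda_i=1+O(1/n)$. For every filter and $t\le t_1$:

1. $u_t\ge-o(1)$ and $\rho_i^{(t)}\le\omega\bar u_t$ for all $i$, where $\omega=B^q/\kappa$.
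2. If $u_t\ge n^8$, then $\rho_i^{(t)}\ge n^{-7q}u_t$ for all $i$.
3. For each fixed $x<\tau_q$, we have $u_t=U(\kappa ht)+o(1)$ when $\kappa ht\le x$.

Moreover, $ht_1\le(1+o(1))\tau_q/\kappa$ and $ht_1\le(1+O(1/n))\min_jT_j$.

***Stage 2.*** The class that ends Stage 1 has almost no clock left. Its gradient then stops cancelling that of the other class, and the background grows at rate $\kappa^2$ instead of $\kappa$. This quickly stops the second clock.

**Lemma 5.4.** For both classes, $S_j(\infty)/n_j\le(1+O(1/n))\,ht_1+C/\kappa^2$.

*Proof of Theorem 4.3.* Lemmas 5.3 and 5.4 give
$$\frac{S_j(\infty)}{n_jT_j}\le(1+o(1))\frac{\Gamma}{c_q\kappa}\le1-\frac\delta2.$$
The first claim follows from (5.3). Consequently $|s_y|\le\bar s:=C(\sigma_0B)^q$ at all iterations. Since $\xi$ is independent of $y$ and $\ell$ is convex and decreasing,
$$L_{\mathcal D}\ge\tfrac12\,\mathbb E\big[\ell(\bar s+N(\xi))+\ell(\bar s-N(\xi))\big]\ge\ell(\bar s)=\log2-o(1).$$
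The test error is at least $\frac12\mathbb P(|N(\xi)|>\bar s)$, which is $\frac12-o(1)$ by Lemma C.2. ∎

## 6 Conclusion and Future Work

The condition $n\cdot\mathrm{SNR}^q=\tilde\Omega(1)$ extends to noise of coherence $\tilde O(1/n)$ and no further. Beyond that level, the worst-case condition replaces the sample size by the inverse coherence.

Our examples use non-centered noise, and we have not optimized the exponents in Condition 4.1. It remains open whether a centered Gaussian with a spiked covariance has the same thresholds. In the one-class phase our lower bound concerns the test loss, and we make no claim about the test error.

## Appendix A. Preliminary Lemmas

**Lemma A.1.** With high probability, the following hold for all examples, classes and filters.

1. Both $\langle\xi_i,\xi_k\rangle-\mathbf 1\{i=k\}-\theta\chi_i\chi_k$ and $\langle\zeta_i,v\rangle$ are $O(\sqrt{\log n/d})$. In particular, the Gram matrix of the $\xi_i$ is at least $I/2$.
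2. $\|P_\perp w^{(0)}\|=\sigma_0\sqrt d\,(1+O(\sqrt{\log n/d}))$. The distance from $w^{(0)}$ to the span of $\mu$, the $\xi_i$ and the other initial filters is at least $\sigma_0\sqrt d/2$.
3. $|g_i|\le B-1$, $|a_0|\le B$ and $|u_0|\le B\sqrt\theta=o(1)$.
4. $n_j=n/2+O(\sqrt{n\log n})$ and $A_j(0)=(1+o(1))\sqrt{2\log m}$.
5. For every nondecreasing $\psi$ with $0\le\psi(x)\le(1+|x|)^{2q}$,
$$\Big|\sum_{i:\,y_i=j,\ \chi_i=1}\psi(g_i)-\frac{\alpha n}2\,\mathbb E\psi(g)\Big|\le\sqrt n\,(\log n)^{q+1}.$$

In addition, $\log m\cdot\log(T_{+1}/T_{-1})$ converges in distribution to a law without atoms.

*Proof.* Items 1–4 follow from Gaussian, chi-square and binomial tail bounds and a union bound.

For item 5, condition on the labels and amplitudes. The sum has $K=\alpha n/2+O(\sqrt{n\log n})$ terms with high probability. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $K$ independent samples has uniform error above $\varepsilon$ with probability at most $2e^{-2K\varepsilon^2}$. Take $\varepsilon=\sqrt{\log n/K}$ and a union bound over filters and classes.

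Replacing $\psi(x)$ by $\psi(\min\{x,B\})$ leaves the sum unchanged and alters the expectation by $O(n^{-2})$. Integration by parts bounds the error for the truncated function by $K\varepsilon\psi(B)=O(\sqrt n(\log n)^{q+1/2})$. This proves item 5.

Finally, the maximum $A$ of $m$ standard Gaussians satisfies $e_m(A-e_m)\Rightarrow\text{Gumbel}$ for a sequence $e_m\sim\sqrt{2\log m}$. The stated limit is therefore $p/2$ times a difference of independent Gumbel variables. ∎

**Lemma A.2.** Let $x_t>0$, $\beta_t\ge0$ and $x_{t+1}\ge x_t+\beta_tx_t^{q-1}$. If $\beta_tx_t^p\le1/n$ for $t<T$, then
$$(1-C/n)\,p\sum_{t<T}\beta_t\le x_0^{-p}-x_T^{-p}.$$
If the recursion holds with equality, then $x_0^{-p}-x_T^{-p}\le p\sum_{t<T}\beta_t$, with no smallness assumption.

*Proof.* Apply $1-pz\le(1+z)^{-p}\le1-pz+Cz^2$ with $z=\beta_tx_t^p$, and sum over $t$. ∎

**Lemma A.3.** Suppose that some number $\bar N$ satisfies $\mathbb E|N(\xi)-\bar N|=o(1)$, and $N(\xi_i)=\bar N+o(1)$ for all but $o(n)$ examples. Then $L_{\mathcal D}\le2L_S+o(1)$.

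*Proof.* Let $\ell_j=\ell(j(s_j+\bar N))$. Since $\ell$ is $1$-Lipschitz, $L_{\mathcal D}=\frac12\sum_j\ell_j+o(1)$. Since it is also nonnegative, $L_S\ge(\frac12-o(1))\sum_j\ell_j-o(1)$. ∎

## Appendix B. Analysis of the Decomposition

Let $V_t$ be obtained by projecting every filter onto $\mathrm{span}(\mu,\xi_1,\dots,\xi_n)$. The training loss depends only on $V_t$, which itself follows gradient descent. Put $R_t=\|V_t\|_F$ and $L_t=L_S(W^{(t)})$. Lemma A.1 gives $R_0,L_0\le1$.

From $\ell''\le|\ell'|\le\ell$ we get $\|\nabla L_S\|\le CL_S(1+R)^{q-1}$ and $\|\nabla^2L_S\|\le CL_S(1+R)^{2q-2}$. Suppose that
$$\eta L_t(1+R_t)^{2q}\le1/n.\tag{B.1}$$
Then $\log L_S$ changes by $O(1/n)$ along the step, and Taylor's theorem gives
$$L_{t+1}\le L_t-(1-O(1/n))\,\eta\|\nabla L_t\|^2.\tag{B.2}$$

**Lemma B.1.** For $t\le T^*$, the loss is nonincreasing and $R_t\le n^4$.

*Proof.* Choose $V^*$ with filters in the span such that $\langle w_{j,r}^*,\mu\rangle=jn^2$ and $\langle w^*_{j,r},\xi_i\rangle=jy_in^2$. By Lemma A.1(1), $\|V^*\|_F^2\le2mn^4(2n+\nu^{-2})\le n^7$.

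The quantity $\langle\nabla z_i,V^*\rangle$ equals $qn^2/m$ times the sum of $\phi$ over all preactivations of example $i$, so it is nonnegative. If $z_i>0$, some preactivation is at least $(z_i/2)^{1/q}$. Hence $\langle\nabla z_i,V^*\rangle\ge qz_i$ whenever $z_i\le2n$. If $z_i>2n$, then $qz_i|\ell'(z_i)|\le e^{-n}$.

Homogeneity gives $\langle\nabla z_i,V_t\rangle=qz_i$, so
$$\|V_{t+1}-V^*\|_F^2\le\|V_t-V^*\|_F^2+2\eta e^{-n}+\eta^2\|\nabla L_t\|^2.$$
Assume the lemma up to $t<T^*$. Then (B.1) holds up to $t$, and by (B.2) the last terms sum to at most $2\eta$. Thus $R_{t+1}\le2\|V^*\|_F+3\le n^4$. ∎

*Proof of Lemma 5.2.* Lemmas B.1 and A.1(1) give $\|\rho\|_2\le3n^4/\sigma_0$, and hence $\|\rho\|_1\le3n^{4.5}/\sigma_0$. The size bounds follow. Now take inner products with $\xi_i$ and $v$ in Lemma 5.1. The errors in (5.1) and (5.2) are at most $C(B+\|\rho\|_1)\sqrt{\log n/d}\le1/n$. Finally $G=\langle w,\zeta\rangle/\sigma_0$, and $\|P_\perp w\|\le\|P_\perp w^{(0)}\|+2n^4\le2\sigma_0\sqrt d$. ∎

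**Lemma B.2.** If $L_{t_0}\le n^{-2}$ for some $t_0\le T^*$, then the loss is nonincreasing for all $t$, and $\eta\sum_{t\ge t_0}L_t\le n^9$.

*Proof.* Put $Z_t=\log(1/(2nL_t))$, $D_t=-\langle\nabla L_t,V_t\rangle$ and $q'=(q+2)/2\in(2,q)$. We show by induction from $t_0$ that (B.1) holds, $L_t$ is nonincreasing, and $Z_t/R_t^{q'}$ is nondecreasing.

Since $L_t\le n^{-2}$, every margin is at least $Z_t\ge1$. In particular $R_t\ge c$. Also $|\ell'(z_i)|\ge(1-1/n)\ell(z_i)$, so $D_t\ge(1-1/n)qL_tZ_t$.

By (B.1), $\eta\|\nabla L_t\|^2=o(D_t)$ and $x_t:=\eta D_t/R_t^2=o(1)$. Therefore
$$R_{t+1}^2-R_t^2=(2+o(1))\,\eta D_t=(2+o(1))\,x_tR_t^2.$$
From (B.2) and $\|\nabla L_t\|\ge D_t/R_t$ we get $Z_{t+1}-Z_t\ge(q-o(1))x_tZ_t$. Hence $Z/R^{q'}$ does not decrease. It follows that $R_{t+1}\le n^4Z_{t+1}$. Since $L_{t+1}\le e^{-Z_{t+1}}$, (B.1) holds at $t+1$, which closes the induction.

Finally,
$$\eta L_t\le\frac{\eta D_t}{Z_t}\le R_{t_0}^{q'}\,\frac{R_{t+1}^2-R_t^2}{R_t^{q'}}.$$
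As $q'>2$ and $R_{t+1}\le2R_t$, the right side sums to at most $CR_{t_0}^2\le n^9$. ∎

## Appendix C. Noise Memorization

### C.1 First Stage

*Proof of Lemma 5.3.* We initially cap $t_1$ at $T^*$. Since $hT^*\ge e^{n/2}$, the time bound below shows that the cap is not attained.

**An equation for the background.** Assume inductively that $u\ge-1$ and $\rho_i\le\omega\bar u$ for all filters up to an iteration $t<t_1$. All outputs are then $O((\sigma_0M_1)^q)$, so $\lambda_i=1+O(1/n)$. Also $|b_i|\le2B\bar u$.

Let $\omega'=B^p\omega^{\min\{p,1\}}$. Condition 4.1 gives $B^q\omega'=o(1)$. On $[-2B\bar u,2B\bar u]$, changing the argument by at most $\omega\bar u$ changes $\phi'$ by $O(\omega'\bar u^p)$. For a strong example, (5.1) therefore yields
$$\epsilon_i\lambda_i\phi(b_i)=\epsilon_i\phi(g_i+u_t)+\rho_i^{(t)}\big[\phi'(g_i+u_t)+O(\omega'\bar u_t^p)\big]+O\big((B\bar u_t)^{q-1}/n\big),$$
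$$\rho_i^{(t)}=h\sum_{t'<t}\big[\phi(g_i+u_{t'})+O(\omega'\bar u_{t'}^{q-1})\big].$$
The term containing $\rho_i$ has lost its label, because $\epsilon_i^2=1$. This is the source of the feedback.

Sum over strong examples and apply Lemma A.1(5), after dividing by the appropriate powers of $\bar u_t$ and $\bar u_{t'}$. The first terms cancel between the two classes up to $2\sqrt n(\log n)^{q+1}\bar u_t^{q-1}$. The second terms sum to
$$\alpha nh\sum_{t'<t}\big[\Psi(u_t,u_{t'})+o(1)\,\bar u_t^p\bar u_{t'}^{q-1}\big].$$
The last terms, and the faint examples weighted by $\iota$, contribute $O((B\bar u_t)^{q-1})$.

For $u,u'\ge-1$ we have $\Psi(u,u')\asymp(2+u)^p(2+u')^{q-1}$, where the lower bound comes from the event $g\ge2$. Also $\theta\sqrt n(\log n)^{q+1}=o(\kappa)$. Multiplying by $h\theta$ and writing $\hat h=\kappa h$, we obtain
$$u_{t+1}-u_t=(1+o(1))\,\hat h^2\sum_{t'<t}\Psi(u_t,u_{t'})+o(\hat h)\,\bar u_t^{q-1}.\tag{C.1}$$

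**Item 1.** Let $J_t=1+\hat h\sum_{t'<t}\bar u_{t'}^{q-1}$. By (C.1),
$$\frac{u_{t+1}-u_t}{J_{t+1}-J_t}=\Theta(1)\,\frac{J_t-1}{\bar u_t}+o(1).\tag{C.2}$$
If $\bar u_t\ge J_t$, this ratio is at most a constant. Otherwise $u_{t+1}-u_t\le CJ_t\hat h\bar u_t^p\le J_t$, so $\bar u_{t+1}\le2J_t$. Hence $\bar u\le CJ$ throughout.

The ratio in (C.2) is consequently at least $-o(1)$ while $J\le2$, and at least $c$ afterwards. Thus, up to iteration $t+1$,
$$u\ge-o(1),\qquad\bar u\asymp J,\qquad\rho_i\le CB^{q-1}J/\kappa\le\omega\bar u.$$
This closes the induction.

**Item 2.** Consider the steps $t'<t$ with $J_{t'}\ge J_t/2$. On these steps $cu_t\le u_{t'}\le Cu_t$, and the increments of $J$ sum to at least $J_t/3$. If $\rho_i^{(t)}\ge c\iota u_t/4$, we are done. Otherwise (5.1) and $\iota u_t\ge n$ give $b_i\ge c\iota u_t/2$ on all these steps. Then $\rho_i^{(t)}\ge c'\iota^{q-1}u_t/\kappa\ge n^{-7q}u_t$.

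**Item 3.** With $\varphi$ the standard Gaussian density,
$$\Psi(u,u')=\int\phi'(z)\phi(z-u+u')\varphi(z-u)\,dz,$$
so $\Psi$ is locally Lipschitz. Hence (4.1) has a unique maximal solution, which is increasing. The argument for item 1, run in continuous time, gives $2+U\asymp J$ and $J'\ge cJ^{q-1}$. So $U$ blows up at a finite time $\tau_q$.

On bounded ranges of $u$ and $\hat ht$, (C.1) is an Euler scheme for (4.1). Its step $\hat h$, its initial error, and its error per unit time all tend to zero. The discrete Grönwall inequality gives item 3.

**The length of the stage.** We have $J_{t+1}\ge J_t+c\hat hJ_t^{q-1}$. By Lemma A.2, $u_t\ge K$ implies $\hat h(t_1-t)\le CK^{-p}$. For any fixed $K$, choose $x<\tau_q$ with $U(x)>K$. Item 3 then gives $\hat ht_1\le\tau_q+CK^{-p}$ for large $n$. As $K$ is arbitrary, this is the first bound.

The second bound is Lemma A.2 applied to $A_j$, with $S_j(t_1)=(1+O(1/n))n_jht_1$. ∎

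### C.2 Second Stage

Write $Q_j(t)=S_j(T^*)-S_j(t)$ for the remaining clock.

**Lemma C.1.** Let $t\le T^*$, and consider a filter of sign $j$.

1. Let $|u_*|\le n^9$. If $u_t>u_*$ and $\rho_k^{(t)}\ge B+\chi_ku_*$ for all $k$ with $y_k=-j$, then $u>u_*$ from $t$ to $T^*$. In particular, $u>-B/\iota$ on $[0,T^*]$.
2. If $\rho_i^{(t)}\ge M\ge n^8$ for all $i$ with $y_i=j$, then $Q_j(t)\le CnM^{-p}$.
3. $Q_j(t)\le C\nu^{-q}A_j(t)^{-p}$.

*Proof.* Only examples of class $-j$ decrease $u$. While $u>u_*$, they satisfy $b_k\le u-u_*$, by (5.1) and the monotonicity of $\rho_k$. One step therefore decreases $u$ by at most $2hn(u-u_*)^{q-1}<u-u_*$. For $u_*=-B/\iota$, the hypothesis holds at $t=0$.

For item 2, item 1 gives $b_i\ge\rho_i-B-B/\iota\ge\rho_i/2$ from iteration $t$ on. Apply Lemma A.2 to each $\rho_i$ and sum over the class. Item 3 is Lemma A.2 applied to $A_j$. ∎

*Proof of Lemma 5.4 and Proposition 4.2.* By symmetry, assume that a filter of sign $+1$ ends Stage 1. Lemma 5.3(2), Lemma C.1 and (5.4) give
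$$Q_{+1}(t_1)\le n^{-3}M_2^{-q}.\tag{C.3}$$
We claim that $Q_{-1}(t_1)\le Cn/\kappa^2$. If some filter of sign $-1$ has $u_{t_1}\ge M_2$, the same lemmas give $Q_{-1}(t_1)\le1$.

Otherwise, let $t_2\ge t_1$ be the first iteration at which $A_{-1}\ge M_1$ or some filter of sign $-1$ has $u\ge3M_2$, again capped at $T^*$. For each filter of sign $-1$, define the nondecreasing sequence
$$\hat u_t=u_{t_1}+\theta\sum_{y_i=-1}\chi_i\big(\rho_i^{(t)}-\rho_i^{(t_1)}\big).$$
Before $t_2$, examples of class $+1$ have $b_k\le4M_2$ on this filter. So (C.3) gives $|\hat u_t-u_t|\le1/n$ on $[t_1,t_2]$, and in particular $u\ge-1$.

Assume inductively that $\rho_i\le\bar u$ for all filters of sign $-1$ and all examples of class $-1$. On this class $F_{-1}(x_i)=o(1)$, so $\lambda_i\ge1/2$. By Lemma A.1(5), at least $cn$ of its strong examples have $g_i\ge3$, and these have $b_i\ge\bar u$. Hence
$$\hat u_{t+1}-\hat u_t\ge ch\kappa^2\bar u_t^{q-1},\qquad \rho_i^{(t+1)}-\rho_i^{(t)}\le2h(2B\bar u_t)^{q-1}=o(1)(\hat u_{t+1}-\hat u_t).$$
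The second estimate and Lemma 5.3(1) close the induction. The first estimate and Lemma A.2 give $h(t_2-t_1)\le C/\kappa^2$. Thus $t_2<T^*$, and the clock advances by at most $Cn/\kappa^2$ on this interval.

If $A_{-1}(t_2)\ge M_1$, then $Q_{-1}(t_2)\le1$ by Lemma C.1(3). Otherwise take the filter that reaches $3M_2$, and consider the steps before $t_2$ with $\hat u\ge M_2$. Over these steps $\hat u$ gains at least $M_2$. Each step increases $\hat u$ by at most $ChnM_2^{q-1}$, and increases every $\rho_i$ of class $-1$ by at least $ch(\iota M_2)^{q-1}$. Therefore
$$\rho_i^{(t_2)}\ge c\iota^{q-1}M_2/n\ge n^{-7q}M_2.$$
Lemma C.1(2) gives $Q_{-1}(t_2)\le1$, which proves the claim.

This establishes the bound of Lemma 5.4 for $S_j(T^*)$. In particular $S_j(T^*)\le Cn$, so some $t_0\le Cn^3/h<T^*$ has $\sum_i\lambda_i\le n^{-2}$, and hence $L_{t_0}\le n^{-2}$. Lemma B.2 then gives
$$S_j(\infty)-S_j(t_0)\le2nh\sum_{t\ge t_0}L_t\le q\sigma_0^pn^9\le1,$$
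which proves Lemma 5.4.

Monotonicity of the loss gives $L_t\le2n^9/(\eta t)$ for $t\ge2t_0$. Since $\eta t_0\le\mathrm{poly}(n)$ and $L_t\le1$, Proposition 4.2 follows. ∎

### C.3 Test Error

**Lemma C.2.** In the setting of Theorem 4.3, if $t\le T^*$ and $L_t\le1/2$, then $\mathbb P(|N(\xi)|\le\bar s)=o(1)$.

*Proof.* The loss is $\log2+o(1)$ during Stage 1, so $t\ge t_1$. Both $A_j$ stay $O(B)$, so Stage 1 ended with some filter $w$ having $u\ge M_1$. Lemmas 5.3(2) and C.1(1) show that this filter still has $u_t>n^9$. By (5.2), $\langle w,\xi\rangle\ge\sigma_0n$ with probability $1-o(1)$.

Let $e$ be the unit vector along the component of $w^{(0)}$ orthogonal to the span in Lemma A.1(2). All other trained filters are orthogonal to $e$. Condition on $\chi$ and on the component of $\zeta$ orthogonal to $e$. Only $\langle w,\xi\rangle$ remains random, and it is Gaussian with standard deviation at least $\sigma_0/2$.

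Among its values above $\sigma_0n$, those giving $|N(\xi)|\le\bar s$ form an interval of length at most $2m\bar s/(\sigma_0n)^{q-1}=o(\sigma_0)$. This interval has probability $o(1)$. ∎

## Appendix D. Signal Learning

### D.1 Learning the Signal of One Class

**Lemma D.1.** Suppose that $\Gamma\ge(1+\delta)c_q\kappa$. Then Stage 1 ends with $A_j\ge M_1$ for a class $j$, and $ht_1=(1+O(1/n))T_j$. Moreover, for any sequence $\tau=o(\kappa^{-2})$:

1. All filters have $|u|\le C$ and $\rho_i=o(1)$ while $ht\le ht_1+\tau$.
2. If either class $j'$ has $A_{j'}(t)\ge M_1$ in this period, then $Q_{j'}(t)\le n^{-3}$, and $\gamma_{j'}$ reaches $1$ within further time $n^{-2}$.

*Proof.* Lemma 5.3 gives $\kappa ht_1\le\tau_q/(1+\delta)+o(1)$. So $|u|\le C$ and $\rho_i=o(1)$ up to $t_1$, and the stage must be ended by a signal. The lower bound on $ht_1$ follows from (5.3).

While $u$ and the $\rho_i$ are bounded, Lemma A.1(5) and $\lambda_i\le2$ give $|u_{t+1}-u_t|\le Ch\kappa^2$. Each $\rho_i$ increases by at most $2h(2B)^{q-1}\le h\kappa^2$ per step. Both therefore change by $o(1)$ in time $\tau+n^{-2}$, which proves item 1.

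The bound on $Q_{j'}$ follows from Lemma C.1(3) and (5.4). While $\gamma_{j'}\le1$ in this period, the margins of class $j'$ are at most $2$, so $\Lambda_{j'}\ge cn$. The bound on $Q_{j'}$ prevents this from lasting for time $n^{-2}$. ∎

*Proof of Theorem 4.4.* **Items 1 and 2.** The hypothesis says that $\kappa^2/(\Gamma\log m)\to\infty$. Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge1/\log m$ and $\varepsilon_n\kappa^2/(\Gamma\log m)\to\infty$. Let $j$ be the class with the larger signal time.

By the last part of Lemma A.1, $T_{-j}\le(1-\varepsilon_n/\log m)T_j$ with high probability. Lemmas 5.3 and 5.4 give
$$\frac{S_j(\infty)}{n_jT_j}\le1-\frac{\varepsilon_n}{\log m}+O\Big(\frac1n+\frac\Gamma{\kappa^2}\Big)\le1-\frac{\varepsilon_n}{2\log m}.$$
Item 1 follows from (5.3), and in particular $s_j=o(1)$.

On a faint test example, (5.2) and $\iota\sigma_0|u|\le n^{-2}$ give $\mathbb E|N(\xi)|=o(1)$. So faint examples of class $j$ have expected loss $\log2+o(1)$. They have probability $(1-\alpha)/2$, which proves item 2.

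**Item 3.** By symmetry assume $j=-1$. By item 1 and Lemma D.1, Stage 1 ends with $A_{+1}\ge M_1$. Then $\gamma_{+1}$ reaches $1$ at an iteration $t_3$, up to which all $u$ and $\rho_i$ are bounded. Lemma C.1(3) gives
$$Q_{+1}(t_3)\le C\sigma_0^p/\nu^2.\tag{D.1}$$

Now let $\alpha=1$ and $\eta t\le n^{(\log n)/2}$. On a filter of sign $+1$, only class $+1$ can increase $u$ or $\epsilon_i\rho_i$. By (D.1) and induction, these filters keep $u\le C$ and $b_i\le2B$. Thus $F_{+1}(x_i)=o(1)$ on class $-1$.

Put $H=2(m\log^2n)^{1/q}$. If a filter of sign $-1$ has $\sigma_0u\ge H$, then every margin of class $-1$ is at least $\log^2n-1$. By Lemma 5.2, one step increases $\sigma_0u$ by at most
$$\eta qn^{5(q-1)}\max_{y_i=-1}\lambda_i.$$
This is always at most $1$, and its sum over the steps with $\sigma_0u\ge H$ is $o(1)$. Together with Lemma C.1(1), this shows that $\sigma_0|u|\le2H$ for all filters.

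It follows that $\sigma_0b_k\le3H$ on class $+1$, for every filter. From (D.1) and the definition of $u$,
$$\sigma_0\sum_{y_k=+1}\rho_k\le\frac{CH^{q-1}}{\nu^2},\qquad \sigma_0\sum_{y_i=-1}\rho_i\le\sigma_0\sum_{y_k=+1}\rho_k+\frac{3H}\theta.$$
Since $n\nu^2\ge n\nu^q\ge c\kappa/(\log n)^{p/2}$, Condition 4.1(3) gives
$$\frac1n\sum_i\sum_{\text{filters}}\sigma_0\rho_i\le\frac{CmH^{q-1}(\log n)^{p/2}}\kappa=o(H^{1-q}).$$
By Markov's inequality, all but $o(n)$ examples have $\sigma_0\rho_i=o(H^{1-q})$ on every filter. By (5.1) and (5.2), Lemma A.3 applies with $\bar N=m^{-1}\sum_{j',r}j'\sigma(\sigma_0u_{j',r})$. ∎

### D.2 Learning the Signal of Both Classes

*Proof of Theorem 4.5.* Here $\Gamma\log m/\kappa^2\to\infty$, so $\Gamma/\kappa\to\infty$ and Lemma D.1 applies. By Lemma A.1, $|T_{+1}-T_{-1}|=o(\kappa^{-2})$ with high probability. Hence the period in Lemma D.1 can be chosen to extend past $(1+C/n)\max_jT_j$.

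In this period, class $j$ has $\lambda_i=1+O(1/n)$ until $A_j\ge M_1$. By Lemma A.2, both $A_j$ therefore reach $M_1$ within the period. Then both $\gamma_j$ reach $1$, and both remaining clocks are at most $n^{-3}$.

By induction, the later changes in $u$ and $\rho_i$ are at most $2n^{-3}(2B)^{q-1}=o(1)$ up to $T^*$. Lemma A.3 applies with $\bar N=0$. ∎

*Proof of Proposition 4.6.* Lemma 5.1 holds for any noise orthogonal to $\mu$. With high probability, $|b_i^{(0)}|\le2B$, $|a_0|\le B$, $A_j(0)\ge1$ and $n_j\sim n/2$.

Assume inductively that all $|b_i|\le3B$ up to iteration $t$, so that $N(\xi_i)=o(1)$. The margins of class $j$ lie between $\gamma_j^q/m-1$ and $\gamma_j^q+1$. The relative increment of $A_j$ is thus at most $C\eta m^{-1}\gamma_j^pe^{-\gamma_j^q/m}\le1/n$, and Lemma A.2 applies.

While $\gamma_j\le1$ we have $\Lambda_j\ge cn$, so this period lasts for time at most $C/(n\nu^q)$. Afterwards the clock of class $j$ advances by at most $C\sigma_0^p/\nu^2\le1/n$. Hence, by (4.2),
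$$\rho_i^{(t+1)}\le\frac{CB^{q-1}}{n\nu^q},\qquad |b_i^{(t+1)}-b_i^{(0)}|\le(4+2n\theta)\max_k\rho_k^{(t+1)}=o(1).$$
This closes the induction for all $t$. Both clocks are finite, so $L_S\to0$.

Finally, $\|P_\perp(w^{(t)}-w^{(0)})\|\le2n\sigma_0$, and therefore
$$\mathbb E_\xi|N(\xi)|\le\frac Cm\sum_{j,r}\mathbb E_\xi|\langle w_{j,r}^{(0)},\xi\rangle|^q+O\big((n\sigma_0)^q\big).$$
The first term has expectation $O(\sigma_0^q)$ over the initialization, so it is $o(1)$ with high probability. Lemma A.3 applies with $\bar N=0$. ∎
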